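# The cost of a stale gradient: sharp bias for variance-reduced random coordinate Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo (LMC) can be run with one partial derivative per iteration if the other entries of the gradient are read from a table of old values. This is the RCAD method of Ding and Li. For strongly log-concave targets in dimension $d$, they proved that Wasserstein accuracy $\epsilon$ costs $\widetilde O(d^{3/2}/\epsilon)$ partial derivatives in the overdamped case and $\widetilde O(d^{4/3}/\epsilon^{2/3}+d^{1/2}/\epsilon)$ in the underdamped case.

We ask how much the stale table really changes the law of the sample. On the scale of the target, the answer is the square of the known bound. With no change to the algorithms, the two costs are
$$\widetilde\Theta\big(d^{5/4}/\epsilon^{1/2}+d^{1/2}/\epsilon\big)\qquad\text{and}\qquad\widetilde\Theta\big(d^{7/6}/\epsilon^{1/3}+d^{1/2}/\epsilon\big).$$
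Without the table, both methods cost $\widetilde\Theta(d^{3/2}/\epsilon)$.

The upper bounds need no regularity of the Hessian, and one Gaussian example gives all the lower bounds. The main tool is a delayed coupling, which hides the gradient errors of one block of iterations in the Brownian motion of the next block.

## 1 Introduction

Let $f$ be $\mu$-strongly convex on $\mathbb R^d$ with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Drawing a sample from $p\propto e^{-f}$ is a basic task in Bayesian computation. The overdamped and underdamped Langevin Monte Carlo methods (O-LMC and U-LMC) use one gradient per iteration [3, 4]. When derivatives must be obtained one at a time, each iteration costs $d$ evaluations.

Ding and Li [1] studied two ways of reducing this cost to one evaluation. Random coordinate descent (RCD) uses a single rescaled partial derivative. Randomized coordinates averaging descent (RCAD) also stores the last computed value of every partial derivative and uses this table as a control variate. The same estimator is called SEGA in optimization [5]. They proved a lower bound of order $d^{3/2}/\epsilon$ for RCD-U-LMC and the upper bounds for RCAD in Table 1. Their later paper [2] gives upper bounds for RCD that are quadratic in $d$, and obtains the RCAD rates for an SVRG variant. We know of no later improvement for RCAD, and of no lower bound for it.

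The RCAD estimates drive the algorithm and the diffusion with the same Brownian motion, so they measure a distance between paths. The distance between laws can be smaller, because a small centered perturbation of a Gaussian vector is again nearly Gaussian. This idea appears in Zhai's central limit theorem [6]. It has been applied to stochastic gradients [7, 8] and to the Poisson midpoint method [9]. For RCAD it cannot simply be applied at each iteration. The error is concentrated in one coordinate, where it is much larger than the Gaussian increment at the step sizes we need. It also depends on the history of the chain.

Our subject is the complexity of these particular algorithms, and other samplers have better guarantees. The Gibbs sampler needs $\widetilde O(\kappa d)$ draws from one-dimensional conditional laws [10]. Rejection sampling on path space gives polylogarithmic dependence on $1/\epsilon$ with $\widetilde O(\kappa^{2/3}d^{1/3})$ full gradients [11].

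### 1.1 Contribution

Let $\tau$ be the time that passes during $d$ iterations, in units where $L=1$. This is the typical age of an entry in the table. We prove that the worst-case bias caused by selecting coordinates at random has order
$$\sqrt{d/\mu}\;\tau\quad\text{(RCD)},\qquad \sqrt{d/\mu}\;\tau^2\quad\text{(RCAD-O-LMC)},\qquad \sqrt{d/\mu}\;\tau^3\quad\text{(RCAD-U-LMC)}.$$
These terms agree in our upper and lower bounds up to universal constants. The corresponding RCAD terms in [1] are proportional to $\tau$ and $\tau^{3/2}$.

We also weaken the hypotheses. The overdamped result needs no Lipschitz Hessian, and the restriction $\tau\lesssim1/\kappa$ of [1] becomes $\tau\lesssim1$.

| Algorithm | Earlier upper bound | This paper, upper and lower bound |
|---|---|---|
| RCD-O-LMC, RCD-U-LMC | quadratic in $d$ [2] | $d^{3/2}/\epsilon$ |
| RCAD-O-LMC | $d^{3/2}/\epsilon$, with Lipschitz Hessian [1] | $d^{5/4}/\epsilon^{1/2}+d^{1/2}/\epsilon$ |
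| RCAD-U-LMC | $d^{4/3}/\epsilon^{2/3}+d^{1/2}/\epsilon$ [1] | $d^{7/6}/\epsilon^{1/3}+d^{1/2}/\epsilon$ |

*Table 1. Partial derivatives needed for $W_2$-accuracy $\epsilon$, with $\mu,L$ fixed and a logarithm omitted. The lower bound for RCD-U-LMC first appeared in [1].*

### 1.2 Organization

Section 2 recalls the algorithms and two standard inequalities, and Section 3 fixes notation. Section 4 states the lower bound. Section 5 states the upper bounds and derives the cost. All proofs are in the appendices.

## 2 Essential ingredients

### 2.1 RCD and RCAD

Let $r_0,r_1,\dots$ be independent and uniform on $\{1,\dots,d\}$, and let $\Pi_i$ be the projection onto coordinate $i$. Both methods replace $\nabla f(x^m)$ by
$$F^m=g^m+d\,\Pi_{r_m}\big(\nabla f(x^m)-g^m\big).$$
For RCD, $g^m=0$. For RCAD,
$$g^0=\nabla f(x^0),\qquad g^{m+1}=g^m+\Pi_{r_m}\big(\nabla f(x^m)-g^m\big).\tag{1}$$
The gradient error is
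$$E^m=\nabla f(x^m)-F^m=(I-d\,\Pi_{r_m})\big(\nabla f(x^m)-g^m\big).$$
For a fixed vector $a$ and a uniform index $r$,
$$\mathbb E(I-d\,\Pi_r)a=0,\qquad \mathbb E|(I-d\,\Pi_r)a|^2=(d-1)|a|^2.\tag{2}$$

We use exact partial derivatives. The scheme in [1] uses central differences of a width $\eta$, which can be decreased at no cost. Its iterates converge to ours in $L^2$ as $\eta\to0$, and coincide with ours when $f$ is quadratic.

### 2.2 Overdamped and underdamped LMC

Let $h$ be the step size and $B$ a Brownian motion. The initial state, the indices and $B$ are independent. On $[mh,(m+1)h]$ the overdamped method solves
$$\mathrm dx_t=-F^m\,\mathrm dt+\sqrt2\,\mathrm dB_t,\tag{3}$$
and the underdamped method solves
$$\mathrm dx_t=v_t\,\mathrm dt,\qquad \mathrm dv_t=-2v_t\,\mathrm dt-\gamma F^m\,\mathrm dt+\sqrt{4\gamma}\,\mathrm dB_t,\qquad\gamma=1/L.\tag{4}$$
The iterates are $x^m=x_{mh}$ and $v^m=v_{mh}$. Together with the two choices of $g^m$, these are the four algorithms of [1].

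Replacing $F^m$ by $\nabla f(x_t)$ gives the two Langevin diffusions. The first is reversible with respect to $p$. The second preserves $p_2=p\otimes\mathcal N(0,\gamma I)$.

### 2.3 Two inequalities

Talagrand's inequality [12] states that $W_2^2(q,\mathcal N(0,I))\le2\,\mathrm{KL}(q\,\|\,\mathcal N(0,I))$ for every law $q$.

A multinomial vector $(N_1,\dots,N_d)$ is negatively associated [13]. In particular, $\mathbb E\prod_i\phi_i(N_i)\le\prod_i\mathbb E\phi_i(N_i)$ for nonnegative nondecreasing functions $\phi_i$.

## 3 Notations

### 3.1 Assumption

**Assumption 3.1.** The function $f$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz.

The letters $c,C$ denote positive universal constants that may change from line to line. Define
$$\bar h=\begin{cases}Lh&\text{overdamped},\\ h&\text{underdamped},\end{cases}\qquad\tau=d\bar h,\qquad\nu=\begin{cases}0&\text{RCD-O-LMC and RCD-U-LMC},\\1&\text{RCAD-O-LMC},\\2&\text{RCAD-U-LMC}.\end{cases}$$
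The exponent $\nu$ measures the quality of the table. Near equilibrium, an entry of $\nabla f(x^m)-g^m$ typically has size at most $\sqrt L\,\tau^{\nu/2}$.

### 3.2 Wasserstein distance

The distance $W_2$ is the infimum of $(\mathbb E|X-Y|^2)^{1/2}$ over all couplings of two laws. We write $\mathcal W_m$ for the $W_2$ distance from the law of $x^m$ to $p$ in the overdamped case, and from the law of $(x^m,v^m)$ to $p_2$ in the underdamped case. We assume $\mathcal W_0<\infty$. Finally, $\|X\|_s=(\mathbb E|X|^s)^{1/s}$.

## 4 A stale table heats the chain, a negative result

Let $d\ge4$ be even and take
$$f(x)=\sum_{k=1}^{d/2}\Big[\frac\mu4(x_{2k-1}+x_{2k})^2+\frac L4(x_{2k-1}-x_{2k})^2\Big].$$
Start from the target law with the position shifted by $\mu^{-1/2}(1,\dots,1)$, so that $\mathcal W_0=\sqrt{d/\mu}$.

**Theorem 4.1.** *In this example, each of the four algorithms satisfies, for all $\bar h\le1/8$ and $m\ge0$,*
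$$\mathcal W_m\ge c\sqrt{\frac d\mu}\left(e^{-Cm\bar h/\kappa}+\min\{1,\tau\}^{1+\nu}+\frac{\bar h}{\sqrt\kappa}\right).$$

The proof is in Appendix A. The stiff direction in each pair of coordinates makes the table go out of date. The coordinate updates then inject the resulting noise into the flat direction, where it accumulates.

The same calculation explains the earlier exponents. Run the algorithm and full-gradient LMC from the same point with the same Brownian motion. For $\tau\le1$ and $m\bar h\ge2\kappa$, their root mean square distance is at least $c\sqrt{d/\mu}\,\tau^{(1+\nu)/2}$. The powers of $\tau$ in [1] are therefore optimal for that coupling, and an improvement requires a different one.

## 5 Matching upper bounds, two positive results

### 5.1 Convergence for the overdamped methods

**Theorem 5.1.** *There is a universal $c_0>0$ such that, under Assumption 3.1 and for $\tau=Ldh\le c_0$, RCD-O-LMC ($\nu=0$) and RCAD-O-LMC ($\nu=1$) satisfy*
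$$\mathcal W_m\le Ce^{-c\mu hm}\,\mathcal W_0+C\sqrt{\frac d\mu}\,\big(\tau^{1+\nu}+Lh\big).$$

The proof is in Appendix B. The last term is the time discretization error. Its order $\sqrt d\,h$ without a Lipschitz Hessian is due, for full-gradient O-LMC, to Pedrotti and Whalley [14]. We prove the version we need in Lemma B.4.

### 5.2 Convergence for the underdamped methods

**Theorem 5.2.** *Under Assumption 3.1 and for $\tau=dh\le c_0$, RCD-U-LMC ($\nu=0$) and RCAD-U-LMC ($\nu=2$) satisfy*
$$\mathcal W_m\le Ce^{-chm/\kappa}\,\mathcal W_0+C\sqrt{\frac d\mu}\,\big(\tau^{1+\nu}+\sqrt\kappa\,h\big).$$

The proof is in Appendix C.

Here is the idea behind both theorems, with $L=1$. A selected coordinate receives a kick of size $\tau^{1+\nu/2}$. This exceeds the Gaussian increment $\sqrt h$ when $d\tau^{1+\nu}>1$, which is exactly where the earlier bounds stop giving small errors. We therefore collect the kicks over a block of duration about $\tau^{1+\nu}$. Such a block carries enough Brownian noise to cover a kick, and is short enough that postponing its kicks does little harm.

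The kicks depend on the Brownian motion of their own block, but they are independent of the Brownian motion of the next. We hide them there. What remains is a martingale whose variance per coordinate and per unit time is $\tau^{2(1+\nu)}$ in place of $\tau^{1+\nu}$.

### 5.3 Numerical cost

Let $M_*$ be the least $m$ for which some step size $\bar h\le1/8$ guarantees $\mathcal W_m\le\epsilon$ for every $f$ satisfying Assumption 3.1 and every initial law with $\mathcal W_0\le\sqrt{d/\mu}$. The number of partial derivatives used is at most $M_*+d$.

**Corollary 5.3.** *Let $d\ge4$ be even, and let $\delta=\epsilon\sqrt{\mu/d}$ be below a universal constant. Then*
$$c\kappa\Big(\frac d{\delta^{1/(1+\nu)}}+\frac1{\sqrt\kappa\,\delta}\Big)\log\frac1\delta\;\le\;M_*\;\le\;C\kappa\Big(\frac d{\delta^{1/(1+\nu)}}+\frac K\delta\Big)\log\frac1\delta,$$
*where $K=1$ in the overdamped case and $K=\sqrt\kappa$ in the underdamped case. The upper bound holds for every $d$.*

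*Proof.* For the upper bound, take $\bar h=c\min\{\delta^{1/(1+\nu)}/d,\ \delta/K\}$ in Theorem 5.1 or 5.2. Conversely, Theorem 4.1 shows that $\mathcal W_m\le\epsilon$ forces $d\bar h\le C\delta^{1/(1+\nu)}$, $\bar h\le C\sqrt\kappa\,\delta$ and $m\bar h\ge c\kappa\log(1/\delta)$. ∎

For fixed $\mu$ and $L$ this gives Table 1. Whenever the first term of the upper bound dominates, the two bounds also agree in their dependence on $\kappa$.

## 6 Conclusion and future work

For fixed condition number, we have determined up to constants the cost of RCD and RCAD with both Langevin dynamics. The table lowers the exponent of $d$ from $3/2$ to $5/4$, and adding momentum lowers it to $7/6$.

Two questions remain. First, our bounds on the time discretization term, which is also present with full gradients, differ by a power of $\kappa$. Second, the lower bound comes from excess variance. It would be interesting to know how much can be gained by estimating this variance and subtracting it from the injected noise.

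## References

1. Z. Ding and Q. Li. Variance reduction for Random Coordinate Descent-Langevin Monte Carlo. NeurIPS, 2020. arXiv:2006.06068.
2. Z. Ding and Q. Li. Langevin Monte Carlo: random coordinate descent and variance reduction. JMLR, 2021. arXiv:2007.14209.
3. A. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. Stochastic Process. Appl., 2019.
4. X. Cheng, N. Chatterji, P. Bartlett and M. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. COLT, 2018.
5. F. Hanzely, K. Mishchenko and P. Richtárik. SEGA: variance reduction via gradient sketching. NeurIPS, 2018.
6. A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields, 2018.
7. A. Das, D. Nagaraj and A. Raj. Utilising the CLT structure in stochastic gradient based sampling. COLT, 2023.
8. D. Paulin and P. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. Preprint, 2026.
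9. R. Srinivasan and D. Nagaraj. Poisson midpoint method for log concave sampling: beyond the strong error lower bounds. Preprint, 2025.
10. F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
11. F. Chen, S. Chewi, A. Rakhlin and M. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
12. M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
13. K. Joag-Dev and F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.
14. F. Pedrotti and P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. Preprint, 2026.
15. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
16. N. Chatterji, N. Flammarion, Y. Ma, P. Bartlett and M. Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. ICML, 2018.
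17. T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158, 1988.

---

**Normalization.** In all appendices we multiply positions and velocities by $\sqrt L$. In the overdamped case we also multiply time by $L$. We may thus assume $L=\gamma=1$, $\mu=1/\kappa$ and $h=\bar h$.

## A Proof of the lower bound (Theorem 4.1)

Put $c_1(t)=(1-e^{-2t})/2$ and $c_2(t)=(t-c_1(t))/2$, and write $c_i=c_i(h)$. Each pair of coordinates contains a flat direction $(1,1)/\sqrt2$ with eigenvalue $\mu$ and a stiff direction $(1,-1)/\sqrt2$ with eigenvalue $1$.

**First step: a formula for the covariance.** Fix one of these directions $u$, with eigenvalue $\lambda$. Let $z^m$ be the component of $x^m$, or of $(x^m,v^m)$, along $u$. Then
$$z^{m+1}=\mathsf Az^m+\mathsf k\,\langle u,E^m\rangle+\xi^m,$$
where $\xi^m$ is the Gaussian noise of the step. Let $\Sigma$ be the target covariance of $z$. In the overdamped case $\mathsf A=1-\lambda h$, $\mathsf k=h$ and $\Sigma=1/\lambda$. In the underdamped case,
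$$\mathsf A=\begin{pmatrix}1-\lambda c_2&c_1\\-\lambda c_1&1-2c_1\end{pmatrix},\qquad\mathsf k=\begin{pmatrix}c_2\\c_1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1/\lambda&0\\0&1\end{pmatrix}.$$

In both cases
$$\mathsf A\Sigma\mathsf A^\top+\mathrm{Cov}(\xi^m)=\Sigma+\lambda\,\mathsf k\mathsf k^\top.$$
The overdamped case is immediate. In the underdamped case, the velocity without the force is a stationary Ornstein–Uhlenbeck process. Its integral over the step and its final value have covariance matrix $\left(\begin{smallmatrix}2c_2&c_1\\c_1&1\end{smallmatrix}\right)$. The independent initial position adds $\lambda^{-1}(1-\lambda c_2,-\lambda c_1)^{\otimes2}$, which gives the identity.

By (2), the three terms in the recursion are uncorrelated. Since $\mathrm{Cov}(z^0)=\Sigma$,
$$\mathrm{Cov}(z^m)=\Sigma+\sum_{j<m}\Big(\lambda+\mathbb E\langle u,E^{m-1-j}\rangle^2\Big)(\mathsf A^j\mathsf k)(\mathsf A^j\mathsf k)^\top\succeq\Sigma.\tag{5}$$

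**Second step: the response to one kick.** Let $G_j$ be the position component of $\mathsf A^j\mathsf k$. We claim that
$$G_j\ge ch\qquad\text{for }1/2\le jh\le1/\lambda.\tag{6}$$
In the overdamped case this follows from $G_j=h(1-\lambda h)^j$.

In the underdamped case, $\mathsf A$ sends $2x+v$ to $2x+v-\lambda hx$, and sends $v$ to $e^{-2h}v-\lambda c_1x$. Solving both recursions and subtracting gives
$$2G_j=K_j-\lambda\sum_{i<j}K_{j-1-i}G_i,\qquad K_j=h-c_1e^{-2hj}.$$
The sequence $K_j$ increases, and $h(1-e^{-2hj})\le K_j\le h$. By induction, $K_j/4\le G_j\le h/2$ as long as $\lambda hj\le1$. This proves (6).

**Third step: the table is stale.** Fix a pair of coordinates. Let $e^j$ be the stiff component of $\nabla f(x^j)-g^j$ in this pair, and let $u$ be the flat direction of the same pair. The covariance of $(I-d\,\Pi_r)a$ is $d\,\mathrm{diag}(a_i^2)-aa^\top$. Hence
$$\mathbb E\langle u,E^j\rangle^2\ge(d/2-1)\,\mathbb E(e^j)^2\ge(d/4)\,\mathbb E(e^j)^2.\tag{7}$$

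Set $s=\lfloor\min\{d/4,1/(8h)\}\rfloor\ge1$ and $t=sh$. Then $\min\{1,\tau\}/16\le t\le1/8$. We claim that for every $j$,
$$\mathbb E(e^j)^2+\mathbb E(e^{j+s})^2\ge c\,t^\nu.\tag{8}$$
In the rest of this step, $x,v,g$ denote stiff components. For RCD we have $e^j=x^j$, so (8) follows from (5).

For RCAD, consider the event that neither coordinate of the pair is selected in steps $j,\dots,j+s-1$. It has probability at least $1-2s/d\ge1/2$, and is independent of $B$ and of the state at step $j$. On this event the force stays equal to $-g^j=e^j-x^j$.

In the overdamped case, $e^{j+s}$ is then a function of the state at step $j$ plus an independent $\mathcal N(0,2t)$ variable. This gives (8). In the underdamped case,
$$e^{j+s}-(1+c_2(t))\,e^j=c_1(t)v^j-c_2(t)x^j+\text{independent centered noise}.$$
By (5), the right side has second moment at least $c_1(t)^2\ge ct^2$. This again gives (8).

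**Fourth step: the mean.** We claim that $\mathcal W_m\ge c\sqrt{d/\mu}\,e^{-C\mu hm}$. It suffices to bound the mean, and $\mathbb Ez^m=\mathsf A^m\mathbb Ez^0$. The overdamped case is immediate. So is the underdamped case with $\mu\ge1/2$, because $\|\mathsf A-I\|\le3h$.

For $\mu<1/2$, the cone $\{-x\le v\le0\}$ contains the initial mean in each flat direction. It is preserved by $\mathsf A$, since the new velocity is nonpositive and
$$x'+v'\ge\big(c_1-\mu(c_1+c_2)\big)x\ge0.$$
On this cone $x\le2x+v$, so $2x'+v'\ge(1-\mu h)(2x+v)$. The claim follows.

**Conclusion.** If $\mu hm\le2$, the fourth step proves the theorem. Otherwise the range of indices in (6) lies inside the sum (5). For $\lambda=\mu$, this range contains at least $1/(4\mu h)$ pairs of indices that differ by $s$, and each index belongs to at most two pairs.

By (5)–(8), the variance in every flat direction therefore exceeds $1/\mu$ by at least
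$$c\,h^2\cdot d\,t^\nu\cdot\frac1{\mu h}\ \ge\ \frac c\mu\min\{1,\tau\}^{1+\nu}.$$
By (5) and (6), the variance in every stiff direction exceeds $1$ by at least $ch$.

Under any coupling, $\mathbb E(X-Y)^2\ge(\sqrt{\mathrm{Var}X}-\sqrt{\mathrm{Var}Y})^2$. Summing over the $d$ orthonormal directions gives the second and third terms of the theorem. ∎

The remark after Theorem 4.1 follows from the same estimate. Under a common Brownian motion, the two chains differ along $u$ by $\sum_{j<m}G_j\langle u,E^{m-1-j}\rangle$.

## B Proof of convergence of the overdamped methods (Theorem 5.1)

We couple the algorithm to a stationary diffusion driven by a second Brownian motion $\widetilde B$. The construction is the same for all four algorithms and is used again in Appendix C. It rests on two lemmas, proved in Appendix D.

**Lemma B.1.** *Let $n\le d$, and let $r_1,\dots,r_n$ be independent and uniform on $\{1,\dots,d\}$. Put $N_i^m=\#\{j<m:r_j=i\}$. Fix $\sigma>0$ and $\lambda_1,\dots,\lambda_d\ge0$. Let $b_i^m$ be functions of $r_1,\dots,r_{m-1}$ such that*
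$$|b_i^m|\le\lambda_i\,\mathbf 1\{(N_i^m+1)\lambda_i\le\sigma\}.$$
*Define $S_i=\sum_{m=1}^nb_i^m\,(1/d-\mathbf 1\{r_m=i\})$. If $Z\sim\mathcal N(0,I)$ is independent of $S$, then*
$$W_2^2(S+\sigma Z,\ \sigma Z)\le\frac C{\sigma^2}\Big(\frac nd\Big)^2\sum_i\lambda_i^4.$$

**Lemma B.2.** *Let $y_t$ be the position of either stationary Langevin diffusion. Then $\|\partial_if(y_t)\|_{16}\le C$ for each $i$. For every deterministic interval $J$ of length $s$,*
$$\Big\|\sup_{t,t'\in J}|\partial_if(y_t)-\partial_if(y_{t'})|\Big\|_{16}\le\begin{cases}C\sqrt s&\text{overdamped},\\Cs&\text{underdamped}.\end{cases}$$

### B.1 The delayed coupling

Assume $\tau\le1$, and set $n=\lceil d\tau^\nu\rceil\le d$ and $\ell=nh$. Then
$$\max\{h,\tau^{1+\nu}\}\le\ell\le\min\{\tau,\ \tau^{1+\nu}+h\}.\tag{9}$$
Block $k$ consists of the steps $I_k=\{kn,\dots,(k+1)n-1\}$ and occupies the time interval $[k\ell,(k+1)\ell]$. Write $\Delta B_k$ for the total increment of $B$ over this block. Let $\sigma_0$ be the noise coefficient, which is $\sqrt2$ in (3) and $2$ in (4).

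The reference diffusion is $y_t$, or $(y_t,w_t)$ in the underdamped case. It starts from the target law, optimally coupled with the initial state of the algorithm and independently of $B$ and the indices. Put $y^m=y_{mh}$. As in [1], let $\beta^m$ be the table (1) computed along $y^m$ with the same indices. For RCD, let $\beta^m=0$.

We construct $\widetilde B$ block by block, starting with $\widetilde B=B$ on block $0$. Let $\mathcal G_k$ be generated by the initial states, both Brownian paths up to time $(k+1)\ell$, and the indices $r_m$ with $m<kn$. Thus $\mathcal G_k$ determines $y$ on block $k$. The construction keeps the indices of block $k$ independent of $\mathcal G_k$.

For $m\in I_k$ define
$$a^m=\nabla f(y^m)-\beta^m,\qquad A_i=2\max_{j\in I_k}|\partial_if(y^j)-\beta_i^{kn}|,\qquad N_i^m=\#\{kn\le j<m:r_j=i\}.$$
The variable $A_i$ is $\mathcal G_k$-measurable, and $|a_i^m|\le A_i$ whether or not entry $i$ has been refreshed during the block. Set
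$$\hat a_i^m=a_i^m\,\mathbf 1\{(N_i^m+1)\tau A_i\le\sqrt\ell\},\qquad\zeta^m=h(I-d\,\Pi_{r_m})\hat a^m,\qquad S_k=\sum_{m\in I_k}\zeta^m.$$

Conditionally on $\mathcal G_k$, couple $S_k+\sigma_0\Delta B_{k+1}$ optimally with a vector $\sigma_0\Delta\widetilde B_{k+1}\sim\mathcal N(0,\sigma_0^2\ell I)$. Optimal plans can be selected measurably [15, Corollary 5.22], and we realize them with fresh independent randomness. On block $k+1$, give $\widetilde B$ this total increment and the same Brownian bridge as $B$.

The bridge is independent of $\mathcal G_k$ and of everything used to choose the increment. So the new piece of $\widetilde B$ is a Brownian motion independent of $\mathcal G_k$. By induction, $\widetilde B$ is a Brownian motion independent of the initial states, and the reference diffusion is stationary. The law of the algorithm is unchanged. The coupling error
$$D_k=S_k+\sigma_0(\Delta B_{k+1}-\Delta\widetilde B_{k+1})$$
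is $\mathcal G_{k+1}$-measurable and satisfies $\mathbb E[D_k\mid\mathcal G_k]=0$.

### B.2 Decomposition of the noise

Write $X_t=x_t-y_t$ and $V_t=v_t-w_t$, with $V\equiv0$ in the overdamped case. Define
$$U^m=\nabla f(x^m)-\nabla f(y^m),\qquad T^m=\mathbb E|g^m-\beta^m|^2,$$
$$J_k=h\sum_{m\in I_k}\mathbb E|U^m|^2+\int_{k\ell}^{(k+1)\ell}\mathbb E|V_t|^2\,\mathrm dt,\qquad Q_k=J_k+h\sum_{m\in I_k}T^m.$$
Strong convexity and cocoercivity of $\nabla f$ give
$$\langle X_{mh},U^m\rangle\ge\max\{\mu|X_{mh}|^2,\ |U^m|^2\}.\tag{10}$$
Inside time integrals, $m$ denotes the current step. The difference between the noises that drive the two processes is
$$\Xi_t=\int_0^tE^m\,\mathrm ds+\sigma_0(B_t-\widetilde B_t).$$

**Lemma B.3.** *There is a $(\mathcal G_k)$-martingale $M_k$ with $M_0=0$ such that $\Xi_t=M_k+R_t$ for $k\ell\le t<(k+1)\ell$, where*
$$\mathbb E|M_{k+1}-M_k|^2\le C(\tau Q_k+d\ell^3),\qquad\mathbb E|R_t|^2\le C(\tau Q_k+d\ell^2).$$

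*Proof.* We first show that
$$\|A_i\|_8\le C\tau^{\nu/2}.\tag{11}$$
For RCD this follows from Lemma B.2 and $\ell\le1$.

For RCAD, $\beta_i^{kn}=\partial_if(y^{kn-\alpha})$, where the age $\alpha$ satisfies $\mathbb P(\alpha>jd)\le e^{-j}$ for integers $j\ge0$. When $\alpha\le(j+1)d$, the variable $A_i$ is at most twice the oscillation of $\partial_if(y_t)$ on a deterministic interval of length at most $(j+2)\tau$. Splitting according to the age and using Cauchy–Schwarz and Lemma B.2,
$$\mathbb EA_i^8\le C\sum_{j\ge0}\big((j+2)\tau\big)^{4\nu}e^{-j/2}\le C\tau^{4\nu}.$$
This argument does not require the age to be independent of $y$.

Apply Lemma B.1 conditionally on $\mathcal G_k$, with $b^m=\tau\hat a^m$, $\lambda_i=\tau A_i$ and $\sigma=\sigma_0\sqrt\ell$. Since $n/d=\ell/\tau$, (9) and (11) give
$$\mathbb E|D_k|^2\le\frac C\ell\Big(\frac\ell\tau\Big)^2d\,\tau^{4+2\nu}\le Cd\ell^3.\tag{12}$$

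Next we bound the truncation error. The count $N_i^m$ is independent of $\mathcal G_k$ and is binomial with mean at most $1$. Hence
$$\tau\,\mathbb E|a_i^m-\hat a_i^m|^2\le\tau\,\frac{\tau^6}{\ell^3}\,\mathbb EA_i^8\;\mathbb E(N_i^m+1)^6\le C\tau^{4+\nu}\le C\ell^2,$$
where the last step uses $\nu\le2$.

Define
$$\rho^m=hE^m-\zeta^m=h(I-d\,\Pi_{r_m})\big(U^m+\beta^m-g^m+a^m-\hat a^m\big).$$
Both $\zeta^m$ and $\rho^m$ are centered given $\mathcal G_k$ and the earlier indices. By (2),
$$\mathbb E|\zeta^m|^2\le Chd\ell,\qquad\mathbb E|\rho^m|^2\le3h\tau\big(\mathbb E|U^m|^2+T^m\big)+Chd\ell^2.\tag{13}$$

On block $j+1$, the path $\sigma_0(\widetilde B-B)$ is linear with total increment $S_j-D_j$. Set $S_{-1}=D_{-1}=0$. For $t=(k+\theta)\ell$ with $0\le\theta<1$, we obtain $\Xi_t=M_k+R_t$ with
$$M_k=\sum_{j<k}\Big(D_j+\sum_{m\in I_j}\rho^m\Big),\qquad R_t=(1-\theta)(S_{k-1}-D_{k-1})+\int_{k\ell}^tE^m\,\mathrm ds.$$
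The bounds follow from (12), (13) and the orthogonality of martingale differences. ∎

The time discretization error is $\omega_t=\nabla f(y_t)-\nabla f(y^m)$. In the overdamped case it has a similar decomposition, proved in Appendix D.

**Lemma B.4.** *In the overdamped case there is a $(\mathcal G_k)$-martingale $M_k'$ such that $\int_0^{mh}\omega_t\,\mathrm dt=M_k'+R_m'$ for $m\in I_k$, where*
$$\mathbb E|M_0'|^2+\mathbb E|R_m'|^2\le Cdh^2,\qquad\mathbb E|M_{k+1}'-M_k'|^2\le Cdh^2\ell.$$

### B.3 The iteration formula

The next lemma removes the table from the recursion. Adding a multiple of $T^m$ to the Lyapunov function follows [1, 16].

**Lemma B.5.** *Suppose that numbers $\Psi_k\ge0$ and $\Gamma\ge d\ell^2$ satisfy*
$$\Psi_{k+1}\le(1-c\mu\ell)\Psi_k-\tfrac14J_k+C(\tau Q_k+\ell\Gamma),\tag{14}$$
$$\Psi_0\le C(\mathcal W_0^2+\Gamma),\qquad\mathcal W_m^2\le C(\Psi_k+Q_k+\Gamma)\quad(m\in I_k).\tag{15}$$
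*If $\tau$ is below a universal constant, then $\mathcal W_m^2\le Ce^{-c\mu hm}\mathcal W_0^2+C\Gamma/\mu$.*

*Proof.* The index $r_m$ is independent of $(x^m,y^m,g^m,\beta^m)$. For RCAD this gives
$$T^{m+1}=(1-1/d)\,T^m+\mathbb E|U^m|^2/d.$$
For RCD, $T^m=0$. In both cases,
$$\tau(T^{m+1}-T^m)\le h\big(\mathbb E|U^m|^2-T^m\big),\qquad Q_k\ge h\sum_{j<n}\Big(1-\frac jd\Big)T^{kn}\ge\frac\ell2\,T^{kn}.$$

Let $\Phi_k=\Psi_k+\tau T^{kn}/8$. The first inequality and (14) give
$$\Phi_{k+1}-\Phi_k\le-c\mu\ell\,\Psi_k-(\tfrac18-C\tau)Q_k+C\ell\Gamma.$$
When $C\tau\le1/16$, the second inequality yields
$$\Phi_{k+1}+Q_k/32\le(1-c\mu\ell)\Phi_k+C\ell\Gamma.$$
Thus $\Phi_k+Q_k\le C(e^{-c\mu\ell k}\Phi_0+\Gamma/\mu)$. To finish, use (15), $T^0\le\mathcal W_0^2$ and $mh\le(k+1)\ell$. ∎

**Proof of Theorem 5.1.** The difference of the two processes satisfies $\mathrm dX_t=(-U^m+\omega_t)\,\mathrm dt+\mathrm d\Xi_t$. Define
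$$u_k=X_0-h\sum_{j<kn}U^j+M_k+M_k',\qquad\Psi_k=\mathbb E|u_k|^2.$$
The vector $u_k$ is $\mathcal G_k$-measurable. For $m\in I_k$,
$$X_{mh}-u_k=R_{mh}+R_m'-h\sum_{kn\le j<m}U^j.$$
Lemmas B.3 and B.4, together with $h\le\ell\le\tau$, give
$$\mathbb E|X_{mh}-u_k|^2\le C(\tau Q_k+d\ell^2).\tag{16}$$
Hence (15) holds with $\Gamma=d\ell^2$.

The martingale increments are orthogonal to $u_k$. Expanding the square therefore gives
$$\Psi_{k+1}\le\Psi_k-2h\sum_{m\in I_k}\mathbb E\langle u_k,U^m\rangle+C(\tau Q_k+d\ell^3).$$
By (10) and Young's inequality,
$$2\langle u_k,U^m\rangle\ge\frac\mu2|u_k|^2+\frac12|U^m|^2-3|X_{mh}-u_k|^2.$$
With (16), this proves (14). Lemma B.5 and $\ell\le\tau^{1+\nu}+h$ complete the proof. ∎

## C Proof of convergence of the underdamped methods (Theorem 5.2)

Under the coupling of Appendix B.1,
$$\mathrm dX_t=V_t\,\mathrm dt,\qquad\mathrm dV_t=(-2V_t-U^m+\omega_t)\,\mathrm dt+\mathrm d\Xi_t.$$
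Since $w_t\sim\mathcal N(0,I)$, we have $\mathbb E|\omega_t|^2\le\mathbb E|y_t-y^m|^2\le dh^2$.

We use the quadratic form of [4], after removing the remainder of Lemma B.3 from the velocity:
$$\bar X_k=X_{k\ell},\qquad u_k=V_{k\ell}-R_{k\ell},\qquad\Psi_k=\mathbb E\big(|\bar X_k|^2+|\bar X_k+u_k|^2\big).$$
Both $\bar X_k$ and $u_k$ are $\mathcal G_k$-measurable. Integrals without limits below are over block $k$.

**Step 1: motion within a block.** For $k\ell\le t<(k+1)\ell$,
$$V_t-u_k=R_t-\int_{k\ell}^t(2V_s+U^m-\omega_s)\,\mathrm ds.$$
Put $\Theta_t=|X_{mh}-\bar X_k|^2+|V_t-u_k|^2$. Cauchy–Schwarz and Lemma B.3 give
$$\mathbb E\Theta_t\le C(\tau Q_k+d\ell^2).\tag{17}$$
Since $R_0=0$, this proves (15) with $\Gamma=d\ell^2+dh^2/\mu$.

**Step 2: passage to the next block.** We have
$$\bar X_{k+1}=\bar X_k+\int V_t\,\mathrm dt,$$
$$\bar X_{k+1}+u_{k+1}=\bar X_k+u_k-\int(V_t+U^m-\omega_t)\,\mathrm dt+M_{k+1}-M_k.$$
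Expand both squares. The martingale increment is orthogonal to $\bar X_k+u_k$, and the terms $\langle\bar X_k,V_t\rangle$ cancel. This leaves
$$\Psi_{k+1}\le\Psi_k-2\int\mathbb E\big[\langle u_k,V_t\rangle+\langle\bar X_k+u_k,\ U^m-\omega_t\rangle\big]\mathrm dt+C(\tau Q_k+d\ell^3).\tag{18}$$

**Step 3: dissipation.** Write
$$\begin{aligned}\langle u_k,V_t\rangle+\langle\bar X_k+u_k,U^m\rangle={}&|V_t|^2+\langle V_t,U^m\rangle+\langle X_{mh},U^m\rangle\\&-\langle V_t-u_k,V_t+U^m\rangle-\langle X_{mh}-\bar X_k,U^m\rangle.\end{aligned}$$
By (10), the first line on the right is at least $\frac12|V_t|^2+\frac14|U^m|^2+\frac\mu4|X_{mh}|^2$. The second is at least $-\frac18(|V_t|^2+|U^m|^2)-C\Theta_t$. Their sum is therefore at least
$$c\mu\big(|\bar X_k|^2+|\bar X_k+u_k|^2\big)+\tfrac18\big(|V_t|^2+|U^m|^2\big)-C\Theta_t.$$
With the same constant $c$, Young's inequality gives
$$\mathbb E\langle\bar X_k+u_k,\omega_t\rangle\le\tfrac{c\mu}2\Psi_k+Cdh^2/\mu.$$
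Substituting these bounds and (17) into (18) proves (14). Lemma B.5 now gives
$$\mathcal W_m^2\le Ce^{-c\mu hm}\mathcal W_0^2+C\,\frac d\mu\Big(\ell^2+\frac{h^2}\mu\Big),$$
and the theorem follows from (9). ∎

## D Proofs of the key lemmas

**Proof of Lemma B.1.** As in [6], we combine Talagrand's inequality with a bound on the second moment of the density.

By scaling, take $\sigma=1$. A coordinate with $\lambda_i>1$ has $S_i=0$, so we may assume that all $\lambda_i\le1$. Put $\theta=n/d$ and $s_i=\theta\lambda_i^2\le1$. Let $N_i$ be the total number of selections of $i$. Only the first $\lfloor1/\lambda_i\rfloor$ of them can contribute, so
$$|S_i|\le\theta\lambda_i+\min\{\lambda_iN_i,1\}\le2.\tag{19}$$

The density of $S+Z$ relative to $\mathcal N(0,I)$ is $z\mapsto\mathbb Ee^{\langle S,z\rangle-|S|^2/2}$. Its second moment is $\mathbb Ee^{\langle S,S'\rangle}$, where $S'$ is an independent copy of $S$. Talagrand's and Jensen's inequalities give
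$$W_2^2(S+Z,Z)\le2\log\mathbb Ee^{\langle S,S'\rangle}.\tag{20}$$

Fix $t\in[-2,2]^d$. The $m$-th increment of $\langle t,S\rangle$ is $Y-\mathbb E[Y\mid\text{past}]$, where $Y=-t_{r_m}b^m_{r_m}$. We have $|Y|\le2$ and $\mathbb E[Y^2\mid\text{past}]\le d^{-1}\sum_it_i^2\lambda_i^2$. Since $e^y\le1+y+2y^2$ on $[-2,2]$, successive conditioning yields
$$\mathbb Ee^{\langle t,S\rangle}\le\exp\Big(2\sum_is_it_i^2\Big).$$

Take $t=S'$, and use (19) and negative association:
$$\mathbb Ee^{\langle S,S'\rangle}\le e^{4\sum_is_i^2}\prod_i\mathbb E\exp\big(4s_i\min\{\lambda_i^2N_i^2,1\}\big).$$
On $[0,1]$ we have $e^{4y}\le1+54y$, and $\mathbb EN_i^2\le2\theta$. Each factor in the product is thus at most $1+108s_i^2$. By (20),
$$W_2^2(S+Z,Z)\le224\sum_is_i^2.\qquad∎$$

**Proof of Lemma B.2.** Let $\mathbf e^i$ be the $i$-th unit vector. Smoothness gives $f(x-t\mathbf e^i)\le f(x)-t\,\partial_if(x)+t^2/2$. Exponentiating and integrating shows that $\mathbb E_pe^{t\partial_if}\le e^{t^2/2}$ for all real $t$. This proves the first bound.

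For the second, $\partial_if$ is a uniform limit of smooth functions $\phi$ with $|\nabla\phi|\le1$ and bounded Hessian. It suffices to treat such $\phi$ and $J=[0,s]$.

In the underdamped case, the oscillation is at most $\int_0^s|\langle\nabla\phi(y_t),w_t\rangle|\,\mathrm dt$. At each time, $w_t$ is standard Gaussian and independent of $y_t$. Minkowski's inequality gives the bound $Cs$.

In the overdamped case we use the forward–backward decomposition of Lyons and Zheng [17]. Apply Itô's formula to $\phi(y_t)$, and also to $\phi(y_{s-t})$, using that the reversed process has the same law. The drift integrals cancel on subtraction:
$$2\big(\phi(y_t)-\phi(y_{t'})\big)=(\mathcal M_t-\mathcal M_{t'})-(\widehat{\mathcal M}_{s-t'}-\widehat{\mathcal M}_{s-t}).$$
Here $\mathcal M$ and $\widehat{\mathcal M}$ are continuous martingales in their respective filtrations, each with quadratic variation at most $2s$. The Burkholder–Davis–Gundy inequality gives the bound $C\sqrt s$. ∎

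**Proof of Lemma B.4.** Let $P_t=e^{t\mathcal L}$ be the overdamped semigroup, which is self-adjoint on $L^2(p)$. Using the spectral theorem, define $\varphi=\psi(-\mathcal L)\nabla f$ componentwise, where $\psi(0)=0$ and
$$\psi(\lambda)=\int_0^h\frac{1-e^{-s\lambda}}{1-e^{-h\lambda}}\,\mathrm ds\in[0,h]\qquad(\lambda>0).$$
Then $(P_h-I)\varphi=\int_0^h(P_s-I)\nabla f\,\mathrm ds$. Consequently
$$\chi^m=\int_{mh}^{(m+1)h}\omega_t\,\mathrm dt-\varphi(y^{m+1})+\varphi(y^m)$$
is centered given the path of $y$ up to time $mh$.

By Lemma B.2, $\mathbb E_p|\varphi|^2\le h^2\,\mathbb E_p|\nabla f|^2\le Cdh^2$. Moreover,
$$\mathbb E|\varphi(y_h)-\varphi(y_0)|^2=2\langle\varphi,(I-P_h)\varphi\rangle_{L^2(p)}\le h^2\,\mathbb E|\nabla f(y_h)-\nabla f(y_0)|^2\le Cdh^3.$$
Lemma B.2 also gives $\mathbb E|\omega_t|^2\le Cdh$. Hence $\mathbb E|\chi^m|^2\le Cdh^3$.

For $m\in I_k$, set
$$M_k'=-\varphi(y^0)+\sum_{j<(k+1)n}\chi^j,\qquad R_m'=\varphi(y^m)-\sum_{m\le j<(k+1)n}\chi^j.$$
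Their sum is $\int_0^{mh}\omega_t\,\mathrm dt$, and $M_k'$ is $\mathcal G_k$-measurable. The increments of $\widetilde B$ on block $k+1$ are independent of $\mathcal G_k$, so $M_k'$ is a martingale. The stated bounds follow from the orthogonality of the $\chi^j$. ∎
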